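# How Many Visits Identify Subtypes and Delayed Entry in Interval-Censored Time-Series?

Claude

*Autonomous unpublished manuscript*

## Abstract

Clinical time-series often begin at an unknown stage of disease, so subtypes and entry times must be learned together. When subtypes follow polynomials of degree $P$ through a known link, Chen, Krishnan and Sontag proved that both are identifiable if there is no noise and every patient has $P+1$ visits. We replace this requirement with a necessary and sufficient condition for identifiability almost everywhere, for any number of subtypes and biomarkers. The condition concerns the total number of visits in a subtype. With one biomarker, $P+1$ patients seen twice are enough. With several biomarkers, a subtype of at least $2P$ patients needs only one return visit in total. We also prove identifiability under Gaussian noise of unknown covariance. From two noisy visits per patient, trajectories can be estimated at rate $N^{-1/2}$ for the identity link and for the sigmoid link with $P=1$. This rate is unattainable for the sigmoid link with $P\ge2$.

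## 1 Introduction

Disease phenotyping groups patients whose biomarkers evolve in the same way. In observational data, each record starts an unknown time after the onset of disease. Two patients may therefore look different because they have different subtypes, or because one entered the data later than the other.

Chen et al. (2021) formalized this problem and proposed SubLign, a model that clusters and aligns at once. Their identifiability theorem fits a polynomial to each patient separately and aligns the fits by their roots. This needs exact measurements and $P+1$ visits from everyone. They leave identification under noise as an open problem.

Many patients are seen only once or twice. Such a record does not determine a trajectory, but it does constrain one, and constraints accumulate across a subtype. The difficulty is that we do not know which patients to pool or how to align them. We make three contributions:

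1. We characterize the visit counts that identify all subtypes, delays and trajectories of a finite noiseless cohort almost everywhere (Theorem 1).
2. We prove identifiability from two visits under Gaussian noise, for every degree and link. Delays may depend on the subtype and on the visit schedule (Theorem 3).
3. We give an estimator with the optimal rate for both parameterizations used in SubLign, and show that this rate fails for the sigmoid link in higher degree (Theorem 4).

## 2 Related Work

Subtype and stage are learned jointly in several progression models (Young et al., 2018; Kaisaridi et al., 2026). Recent identifiability results concern health disparities (Chiang et al., 2024), staging from labeled endpoint groups (Ding et al., 2026), and registration to one template (Mohammadi and Simpson, 2026). Shifted-curve theory often assumes that whole curves are observed (Bigot and Gadat, 2010). For the polynomial subtype model, we know of no improvement on the theorem of Chen et al. (2021).

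The closest noiseless results come from signal processing and treat a single subtype. Vandewalle et al. (2006, 2007) recover a scalar signal from sample sets with unknown offsets, and relate generic uniqueness to a count of samples and unknowns. Natali and Leus (2022) study polynomial regression with entirely unknown inputs. Theorem 1 treats several biomarkers and unknown subtypes, and determines exactly when such a count gives the right answer.

Under noise, Gassiat et al. (2020) and Chakraborty and Nguyen (2026) identify structured signals without knowing the noise law. Debiased moment matrices are used to fit algebraic sets by Usevich and Markovsky (2014) and González-Sanz et al. (2025). The former also describe Shklyar's method for an unknown variance. Our estimator borrows these ideas. What we add is that polynomial relations between two visits determine the subtypes stably, even when the gaps between visits vary.

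## 3 Subtypes with Delayed Entry

We observe $N$ patients. Patient $i$ has a subtype $s_i\in\{1,\dots,K\}$, a delay $\delta_i\in\mathbb R$, and $M_i$ distinct visit times $x_{i,j}$. The noiseless value of biomarker $d\in\{1,\dots,D\}$ is

$$y_{i,j}[d]=f\big(\kappa_{s_i,d}(x_{i,j}+\delta_i)\big).\tag{1}$$

The link $f$ is known, continuous and strictly monotone. Each $\kappa_{k,d}$ is a real polynomial of degree at most $P$, and $\kappa_{k,1}$ has degree exactly $P\ge1$.

**Time origin.** Translating a subtype's trajectory, and its patients' delays in the opposite direction, leaves the data unchanged. Chen et al. remove this freedom by assuming that the earliest patient of each subtype has delay zero. We call the parameters *identified* if every other choice of at most $K$ trajectories, labels and delays giving the same data differs only by relabeling and these translations. Under their assumption, the delays are then determined exactly.

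A polynomial of degree $P$ is *centered* if its coefficient of degree $P-1$ vanishes. Each has exactly one centered translate. The centered polynomials form a $P$-dimensional set $\mathcal C$.

## 4 Identifiability from a noiseless cohort

Let subtype $k$ have $n_k\ge1$ patients, who make $m_k$ visits in total.

**Assumption 1.** No two of $\kappa_{1,1},\dots,\kappa_{K,1}$ are translates of each other.

**Assumption 2.** All $D$ biomarkers are recorded at each visit, and every patient has at least two measurements: $DM_i\ge2$.

**Theorem 1.** *Fix $K,P,D$, the labels and the visit counts, under Assumption 2. The parameters of (1) are identified for Lebesgue-almost every choice of visit times, trajectories and delays if and only if each subtype satisfies one of the following:*

*(i) $n_k=1$ and $m_k\ge P+1$;*

*(ii) $m_k>n_k$ and $Dm_k\ge D(P+1)+n_k$, and, if $P\ge2$, $(n_k,m_k)\ne(P+1,P+2)$.*

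**Proof sketch:** The data compatible with a given partition of the patients lie in an irreducible variety. We compute its dimension and deduce that general data fit only the true partition. Within a subtype, a second alignment of general data would belong to a large family of alignments. Differentiating along that family forces a product of two polynomial spaces to have the least possible dimension, which we rule out. For necessity, we construct two real solutions that persist under perturbation. Appendix A gives the proof.

**Remarks:** Case (i) is recovery by interpolating one patient, as in Chen et al. Case (ii) asks for one return visit and for more measurements than the $D(P+1)+n_k-1$ unknowns. For $D=1$ it reads $\sum_{i:s_i=k}(M_i-1)\ge P+1$. For $D\ge2$ and $n_k\ge2P$ it reads $m_k>n_k$. The excluded pair $(P+1,P+2)$ fails however many biomarkers are measured.

*On the assumptions:* Assumption 1 holds almost everywhere. Some exceptional set is unavoidable, since two subtypes can agree at all visits of a patient seen at most $P$ times. A single measurement cannot in general place a patient unless $K=P=1$, because another subtype or another time can give the same value.

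*On fixed schedules and missing data:* The next result allows any schedule, such as annual visits, and any trajectories.

**Proposition 2.** *Under Assumption 1, suppose that biomarker 1 is recorded at least twice for every patient and that $n_k\ge P+1$ for all $k$. For almost all delays, the labels, the delays and each $\kappa_{k,1}$ are identified. So is $\kappa_{k,d}$ if biomarker $d$ is recorded at least $P+1$ times in total in subtype $k$.*

## 5 Identifiability from noisy measurements

A few noisy visits cannot determine one patient's delay exactly, so we turn to the population. We draw patients independently and take each $\kappa_{k,1}$ to be centered. Let $X$ record a patient's visit times and which biomarkers were measured. We observe $X$ and

$$Y=U+\varepsilon,\qquad \varepsilon\mid(s,\delta,X)\sim\mathcal N\big(0,\Sigma_s(X)\big),$$

where $U$ lists the corresponding values of (1). The covariances are unknown and arbitrary.

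**Assumption 3.** Biomarker 1 is measured at least twice for every patient. Each biomarker is measured with positive probability in each subtype, and each subtype has positive probability. Given $(s,X)$, the delay has bounded support and no atoms.

**Theorem 3.** *Among models satisfying Assumptions 1 and 3, the law of $(X,Y)$ determines $K$ and, up to relabeling, all trajectories, the law of $(s,\delta,X)$, and almost surely $\Sigma_s(X)$. In particular, it determines each patient's posterior law of subtype and delay.*

For estimation, we use biomarker 1 at times $0$ and $h$, with independent $\mathcal N(0,\sigma^2)$ errors and known $K$. Let $\mathcal M$ be the class of models in which:

- $\theta=(\kappa_{1,1},\dots,\kappa_{K,1})$ lies in a given compact set $\Theta\subset\mathcal C^K$ of lists with distinct entries;
- $\sigma^2\in[0,\bar v]$;
- $(s,\delta,h)$ has any law $\nu\ge\nu_0$ on $\{1,\dots,K\}\times[-T,T]\times[0,T]$.

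Here $\nu_0$ is a fixed sub-probability measure charging every subtype, under which $h>0$ and $\delta$ is atomless given $(s,h)$. The estimator does not need to know $\nu_0$. We write $\operatorname{dist}$ for Euclidean distance minimized over relabelings.

**Theorem 4.** *(a) Suppose that $f$ is continuously differentiable with rational inverse (for example, the identity) and $P$ is arbitrary, or that $f$ is the sigmoid and $P=1$. There is an estimator such that, for a constant $C$ and all $N$,*

$$\sup_{\mathcal M}\mathbb E\big[\operatorname{dist}(\hat\theta,\theta)^2+(\hat\sigma^2-\sigma^2)^2\big]\le C/N.$$

*(b) Let $f$ be the sigmoid, $P\ge2$ and $K=1$. Let $\Theta$ have nonempty interior, and let $\nu_0$ be half the uniform law of $\delta$ on $[0,1]$, with $h>0$ fixed. Even if $\sigma>0$ is known,*

$$N\inf_{\hat\theta}\sup_{\mathcal M}\mathbb E\operatorname{dist}(\hat\theta,\theta)^2\to\infty.$$

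**Proof sketch:** The noiseless pairs from one subtype lie on a plane curve that does not depend on the delays and that determines the trajectory. Bounded support separates these curves from Gaussian noise, which gives Theorem 3. In Theorem 4(a), the curves have polynomial equations whose moments can be estimated without bias. In (b), no nonzero entire function vanishes on the curve. A small change of trajectory can then be imitated by changing the delay law. Appendix B gives the proofs.

**Remarks:** The rate in (a) is optimal when $\Theta$ has interior and $\bar v>0$. Indeed, two models with the same $\nu$ and $\sigma>0$ have Kullback–Leibler divergence $O(|\theta-\theta'|^2)$ per patient, so the two-point method applies.

*On the noise:* Theorem 3 needs some restriction on the noise law. Take the identity link, $P=1$ and $h=1$. One subtype of slope $3$ with independent errors $\pm\frac12$ gives the same law as three noiseless subtypes of slopes $2,3,4$.

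## 6 Discussion

Short records can identify subtypes and delayed entry once patients are pooled, and Theorem 1 says exactly how many visits this takes. Noise preserves identifiability, while the link affects the attainable rate.

Several questions remain. For arbitrary patterns of missing biomarkers, we give only a sufficient condition. We do not determine the exact rate in Theorem 4(b). We also make no claim about computational efficiency.

# Appendix

- Section A proves four lemmas, the two directions of Theorem 1, and Proposition 2.
- Section B proves Theorems 3 and 4.

## A The Noiseless Cohort

After applying $f^{-1}$, we may take $f$ to be the identity. "General" means outside a proper complex algebraic subset. The real points of such a subset have measure zero. All failure sets below are semialgebraic, so Fubini's theorem applies to them.

### A.1 Preliminaries

For $h\ne0$, let $\gamma_{\kappa,h}(t)=(\kappa(t),\kappa(t+h))$.

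**Lemma 1.** *For $\kappa,\tilde\kappa\in\mathcal C$, the set $\{(t,u)\in\mathbb C^2:\gamma_{\kappa,h}(t)=\gamma_{\tilde\kappa,h}(u)\}$ is finite if $\kappa\neq\tilde\kappa$. If $\kappa=\tilde\kappa$, it is the diagonal together with a finite set.*

*Proof.* For $P=1$, subtracting the coordinates shows that the slopes agree, and then $t=u$.

Let $P\ge2$ and take an irreducible curve in the set. Both $t$ and $u$ are nonconstant on it. In its function field, put $A=\kappa(t)$ and $B=\kappa(t+h)-\kappa(t)$. The degree $[\mathbb C(t):\mathbb C(A,B)]$ divides both $P$ and $P-1$, so it equals one. The same holds for $u$, so $u$ is a Möbius function of $t$. Since $\tilde\kappa(u)=\kappa(t)$, it has no finite pole, and $u=\alpha t+\beta$. Comparing leading coefficients in $A$ and in $B$ gives $\alpha^P=\alpha^{P-1}$, so $\alpha=1$. Centering gives $\beta=0$ and $\tilde\kappa=\kappa$. ∎

Now consider $n$ patients with a common trajectory and $m$ visits in total, at times $x\in\mathbb R^m$. Let $E\subset\mathbb C^m$ consist of the vectors that are constant on each patient's visits. Let $E_0\subset E$ consist of those vanishing on patient 1. We fix the time origin by taking $\delta\in E_0$.

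Write $t=x+\delta$ and $\ell=m-P-1$. Let $\Pi_r$ be the space of polynomials in $z$ of degree less than $r$. Polynomials act on vectors entrywise. The data map is

$$\Phi:\mathcal A=\Pi_{P+1}^D\times E_0\to(\mathbb C^m)^D,\qquad\Phi(\kappa,\delta)=(\kappa_d(t))_{d\le D}.$$

The Zariski closure $V$ of its image is irreducible. Each data vector lies in $L_t=\Pi_{P+1}(t)$.

When $t$ has distinct entries, put

$$\omega_j(t)=\prod_{l\ne j}(t_j-t_l)^{-1},\qquad\langle c,q\rangle_t=\sum_j\omega_j(t)\,c_j\,q(t_j).$$

By Lagrange interpolation, $\sum_j\omega_jp(t_j)$ is the coefficient of $z^{m-1}$ in $p\in\Pi_m$. The pairing is perfect on $\mathbb C^m\times\Pi_m$, and

$$\Pi_r^\perp=\Pi_{m-r}(t);\quad\text{in particular, }\Pi_\ell^\perp=L_t.\tag{2}$$

We call $t$ *separated* if it is real and the patients occupy disjoint intervals. Suitable delays separate any schedule.

**Lemma 2.** *(a) If $t$ is separated, the pairing is perfect on $E_0\times\Pi_{n-1}$.*

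*(b) If $\ell\geq1$ and $t$ has distinct entries, the rank of $d\Phi$ is $D(P+1)$ plus the rank of the pairing on $E_0\times\sum_d\kappa_d'\Pi_\ell$.*

*(c) $\dim V=\min\{Dm,\ D(P+1)+n-1,\ D(P+1)+m-2\}$.*

*Proof.* (a) The pairing is real. By (2), a real $c\in E_0$ annihilating $\Pi_{n-1}$ equals $p(t)$ with $\deg p\le m-n$. Rolle's theorem gives $m-n$ zeros of $p'$. So $p$ is constant and $c=0$.

(b) The derivative sends $(q,c)$ to $(q_d(t)+c\,\kappa_d'(t))_d$. Reduce modulo $L_t^D$ using (2).

(c) If $\ell\le0$, interpolation gives $\dim V=Dm$, which is the stated minimum. Otherwise $\sum_d\kappa_d'\Pi_\ell\subset\Pi_{m-2}$ has dimension at most $\rho=\min(D\ell,m-2)$. It equals $\Pi_\rho$ when $\kappa_d'=z^{\min((d-1)\ell,P-1)}$. By (a) and (b), the maximal rank of $d\Phi$ is $D(P+1)+\min(\rho,n-1)$. ∎

The next lemma is a linear analogue of Vosper's theorem (see Bachoc et al., 2017). We include a proof. Here $AB$ denotes the span of all products.

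**Lemma 3.** *Let $A,B\subset\mathbb C[z]$ have dimensions $a,b\ge1$. Then $\dim AB\ge a+b-1$. If equality holds and $b\ge2$, then $A$ has a basis $g,g\rho,\dots,g\rho^{a-1}$, where $\rho$ is a nonconstant ratio of two elements of $B$.*

*Proof.* The nonzero elements of $A$ and $B$ have $a$ and $b$ distinct degrees. Their sums take at least $a+b-1$ values.

Suppose equality holds. Passing to the elements of $B$ of nonmaximal degree lowers $b$ by one and lowers $\dim AB$, so equality persists. We may thus assume $B=\operatorname{span}(\beta,\beta\rho)$, so that $\dim(A+\rho A)=a+1$. For $g\in A$, the conditions $g\rho\in A,\dots,g\rho^{a-1}\in A$, imposed in order, each cost at most one dimension. Some $g\ne0$ therefore satisfies them all. ∎

The map $t\mapsto\omega(t)$, modulo affine changes of $t$ and scaling of $\omega$, is known to have degree $(m-2)!$ (see Gendron and Tahar, 2020). We need to distinguish the points of a fiber.

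**Lemma 4.** *Let $\chi(t)=(t_1-t_2)/(t_1-t_3)$ with $m\ge3$, or $\chi(t)=(t_1-t_2)/(t_3-t_4)$ with $m\ge4$. For general $t\in\mathbb C^m$, any $\tilde t$ with distinct entries, $\omega(\tilde t)\propto\omega(t)$ and $\chi(\tilde t)=\chi(t)$ is an affine image of $t$.*

*Proof.* Normalize $t_1=0$ and $t_2=1$. For $w\ne0$ with $\sum_jw_j=0$, consider

$$\sum_jw_jt_j^r=0,\qquad1\le r\le m-2.\tag{3}$$

We count only solutions with distinct entries. By (2), these are the $t$ with $\omega(t)\propto w$. They are nondegenerate, since the Jacobian is a scaled Vandermonde matrix. By Bézout's theorem there are at most $(m-2)!$ of them.

It suffices to find one $w$ having $(m-2)!$ solutions with distinct values of $\chi$. This property persists for nearby $w$, so the lemma holds on a nonempty Euclidean open set. Its failure set is constructible, and hence not Zariski dense.

We use induction on $m$, starting from the single solution at $m=3$. Given a suitable $w$ for $m-1$, subtract $\epsilon^{m-2}$ from $w_1$, append $w_m=\epsilon^{m-2}$, and write $t_m=\zeta/\epsilon$. Then (3) becomes

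$$\sum_{j<m}w_jt_j^r+\epsilon^{m-2-r}\zeta^r=0,\qquad1\le r\le m-2.$$

At $\epsilon=0$ this is the old system together with $\zeta^{m-2}=-\sum_{j<m}w_jt_j^{m-2}\ne0$. Each old solution therefore gives $m-2$ nondegenerate solutions, holomorphic in $\epsilon$. Their entries $t_j$ are distinct for small $\epsilon\neq0$.

For the second choice of $\chi$ with $m=4$, we have $\chi\sim\epsilon/\zeta$, and the two values differ. In all other cases, $\chi$ separates branches of different old solutions by continuity. For branches of the same old solution, differentiate the equations with $r\le m-3$ at $\epsilon=0$. By (2) for $m-1$ points,

$$\dot t_j=C\zeta^{m-3}t_j(t_j-1)\qquad(j<m),$$

with $C\ne0$ independent of the branch. So $d\log\chi/d\epsilon$ is $C\zeta^{m-3}$ times $t_2-t_3$ or $t_1+t_2-t_3-t_4$, respectively. This factor is nonzero at all old solutions after a small perturbation of the old $w$. The $m-2$ values of $\zeta^{m-3}$ are distinct, which completes the induction. ∎

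### A.2 Sufficiency in Theorem 1

**Step 1: The partition.** For a set $I$ of patients, let $V_I$ be the variety above and let $v(I)$ be its dimension, with $v(\emptyset)=0$. If $I$ is a true subtype, Lemma 2 gives $v(I)=D(P+1)+n_I-1$. We claim that

$$v(A)+v(B)>v(I)\tag{4}$$

whenever a true subtype $I$ is split into nonempty parts $A,B$.

Such an $I$ satisfies (ii). By Lemma 2, $v(A)$ equals either $Dm_A$ or $D(P+1)+n_A-1-e_A$, where $e_A$ is the indicator of $m_A=n_A$. At most one of $e_A,e_B$ equals one, and only when $D\ge2$. Up to symmetry there are three cases.

- If both parts take the first value, (4) follows from (ii).
- If both take the second, the excess in (4) is $D(P+1)-1-e_A-e_B>0$.
- If $A$ takes the second and $B$ the first, the excess is $Dm_B-n_B-e_A$. When $e_A=0$, this is positive by Assumption 2. When $e_A=1$, it is positive because $Dm_B\ge2(n_B+1)$.

For a partition $\pi$, let $V_\pi=\prod_{I\in\pi}V_I$. Let $\pi$ be the true partition and let $\pi'$ have at most $K$ blocks. Then

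$$\dim V_{\pi'}\le N+K\big(D(P+1)-1\big)=\dim V_\pi.$$

If $V_\pi\subset V_{\pi'}$, irreducibility gives $V_\pi=V_{\pi'}$, and $\pi'$ has exactly $K$ blocks. For $I'\in\pi'$, this variety is the product of its projections to $I'$ and to the complement of $I'$. Hence

$$\sum_{I\in\pi}\big[v(I\cap I')+v(I\setminus I')\big]=\sum_{I\in\pi}v(I).$$

By (4), no true block is split, so $\pi'=\pi$. General data therefore fit only the true partition.

We may now treat one subtype at a time. Case (i) is interpolation, so we assume (ii).

**Step 2: One biomarker.** Let $D=1$ and delete one visit of patient 1. By Lemma 2, the reduced data map still has an image of dimension $\dim\mathcal A$. General parameters thus have finitely many competitors. Each competitor with $\tilde\kappa\ne\kappa$ matches the deleted measurement for at most $P$ values of the deleted visit time. So $\tilde\kappa=\kappa$ almost everywhere. Every patient has two visits, so Lemma 1 then determines the delays almost everywhere.

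**Step 3: Several biomarkers and $m\ge2P+1$.** We use an incidence count in the style of E. D. Sontag (2002). Let $g=(\kappa_1,\kappa_2)$ be general and let $\Gamma=g(\mathbb C)$. Some combination of $\kappa_1,\kappa_2$ has degree $P-1$. As in Lemma 1, $g$ has a rational inverse on $\Gamma$.

Modulo affine reparameterization, the competing maps $\tilde g$ form a family of dimension $2P$. Each image $\tilde\Gamma\ne\Gamma$ meets $\Gamma$ in finitely many points. The vectors $t$ for which all $g(t_j)$ lie on one such $\tilde\Gamma$ therefore form a set of dimension at most $2P<m$.

For almost all $t$, every competitor thus has image $\Gamma$. Then $\tilde g=g\circ\phi$ with $\phi$ rational, and the first coordinate shows that $\phi$ is affine. Each $g(t_j)$ has a single preimage for almost all $t$, so $t_j=\phi(\tilde t_j)$. Since $m>n$, some patient has two visits, whose known gap forces slope one. The normalization of patient 1 gives $\tilde t=t$. Interpolation gives $\tilde\kappa=\kappa$ for all biomarkers.

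**Step 4: Several biomarkers and $m\le2P$.** Here $1\le\ell\le P-1$. Fix a general real schedule, and suppose that $\Phi$ is not generically injective.

Some irreducible component $Z$ of $\{(p,\tilde p):\Phi(p)=\Phi(\tilde p)\}$, other than the diagonal, then dominates the first factor $\mathcal A$. It also dominates the second, because it dominates $V$ and $\dim V=\dim\mathcal A$. Take a general point $(\kappa,\delta,\tilde\kappa,\tilde\delta)$ of $Z$. Both $t$ and $\tilde t$ have distinct entries, and $t\ne\tilde t$. As in Step 3, $\tilde t$ cannot be an affine image of $t$.

Write $\dim(L_t\cap L_{\tilde t})=P+1-e$. Let $S$ be the closure of the projection of $Z$ to $(\delta,\tilde\delta)$. Its general fiber embeds in $(L_t\cap L_{\tilde t})^D$, so $\dim S\ge n-1+De$. The tangent vectors $(c,0)$ to $S$ therefore give a space $\mathcal T\subset E_0$ of dimension at least $De$. In particular,

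$$De\le n-1<D\ell.\tag{5}$$

Define

$$A=\{p':p\in\Pi_{P+1},\ p(t)\in L_{\tilde t}\},\qquad B=\{q\in\Pi_\ell:\langle L_{\tilde t},q\rangle_t=0\}.$$

Their dimensions are $a=P-e$ and $b=\ell-e\ge1$, and $A$ contains every $\kappa_d'$.

Take $c\in\mathcal T$ and an arc in $S$ with tangent $(c,0)$. The intersection $L_t\cap L_{\tilde t}$ has locally constant dimension. Any identity $p(t)=\tilde p(\tilde t)$ with $p,\tilde p\in\Pi_{P+1}$ thus extends holomorphically along the arc. Differentiating gives $c\,p'(t)\in L_t+L_{\tilde t}$. Hence $\mathcal T$ annihilates $AB$.

The vectors $\mathbf 1$ and $t$ also annihilate $AB\subset\Pi_{m-2}$. They are independent modulo $\mathcal T$, because $t\notin E$. With Lemma 3, we obtain

$$m-2-2e=a+b-1\le\dim AB\le m-2-De.\tag{6}$$

So either $e=0$, or $D=2$ and equality holds throughout (6). We exclude each possibility.

a) *$e=0$ and $\ell=1$.* By (2), $\omega(\tilde t)\propto\omega(t)$. Since the pair $(P+1,P+2)$ is excluded, $m\ge n+2$. So one patient has three visits, or two patients have two each. After renumbering the visits, $\chi(\tilde t)=\chi(t)$ for one of the ratios in Lemma 4. That lemma makes $\tilde t$ an affine image of $t$, a contradiction.

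b) *$e=0$ and $\ell\ge2$.* By (2), there are $q_r\in\Pi_\ell$ with $\omega_j(\tilde t)\tilde t_j^{\,r}=\omega_j(t)q_r(t_j)$ for $0\le r<\ell$. The identities $q_{r-1}q_{r+1}=q_r^2$ hold at $m>2\ell-2$ points, hence identically. So $\rho=q_1/q_0$ satisfies $\rho^{\ell-1}=q_{\ell-1}/q_0$ and $\rho(t_j)=\tilde t_j$. It is therefore a Möbius map.

Since $\tilde t\in L_{\tilde t}=L_t$, this map agrees with a polynomial of degree at most $P$ at $m\ge P+2$ points. Clearing the denominator shows that they agree identically. So $\rho$ is affine, a contradiction.

c) *$e\ge1$, $D=2$ and $b\ge2$.* Lemma 3 gives $\kappa_1'/\kappa_2'=\phi\circ\rho$ for rational functions with $\deg\phi\le a-1\le P-2$ and $\deg\rho\le\ell-1\le P-2$. The left side is a general rational function of degree $P-1$. So the two degrees $d_1,d_2$ have product $P-1$ and are both at least two. Such compositions form a family of dimension at most

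$$(2d_1+1)+(2d_2+1)-3<2d_1d_2+1.$$

The right side is the dimension of all rational functions of degree $P-1$, a contradiction.

d) *$e\ge1$, $D=2$ and $b=1$.* Now $\ell=e+1\ge2$, and (5) gives $n\in\{2\ell-1,2\ell\}$. We compare tangent spaces, as in Connelly (2005). The derivatives of $\Phi$ at both solutions have the same image, namely the tangent space of $V$. This space contains $(L_t+L_{\tilde t})^2$. Its annihilator has dimension $2\ell-n+1$ and consists of pairs $(q_1,q_2)\in B\times B$ with $q_1\kappa_1'+q_2\kappa_2'\perp E$.

Let $q$ span $B$. If $n=2\ell-1$, the annihilator is all of $B\times B$, so $q\kappa_1'\perp E$. If $n=2\ell$, then $q(\lambda_1\kappa_1'+\lambda_2\kappa_2')\perp E$ for some $\lambda\ne0$.

In each case, the existence of such nonzero $q\in\Pi_\ell$ and $\lambda$ is a Zariski-closed condition on parameters with distinct times, because $q$ and $\lambda$ range over projective spaces. The condition fails at $(\kappa_1',\kappa_2')=(1,z)$ with $t$ separated. There the product is a nonzero element of $\Pi_{n-1}$, and Lemma 2(a) applies. So it fails for general parameters, a contradiction. ∎

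### A.3 Necessity in Theorem 1

Suppose a subtype satisfies neither (i) nor (ii). If $m=n$ or $D\ell<n-1$, Lemma 2 gives $\dim V<\dim\mathcal A$. By the constant rank theorem, almost every parameter lies in a positive-dimensional real fiber. Two cases remain: the square case $D\ell=n-1$ with $m>n\ge2$, and the excluded pair with $D>P$.

In the square case, the domain and target of $\Phi$ have the same dimension. Call a real solution *regular* if $t$ has distinct entries and $d\Phi$ is invertible. It suffices to find one schedule and one data set with two regular solutions. By the inverse function theorem, a second solution then exists on an open set of schedules and parameters. Its first trajectory has degree exactly $P$ outside a null set.

**One biomarker.** Here $\sum_i(M_i-1)=P$ and $n\ge2$, so every $M_i\le P$. Choose a polynomial $w$ of degree $P$ with $P$ simple real roots, and distinct small numbers $c_1=0,c_2,\dots,c_n$. Let patient $i$ visit at $M_i$ real solutions of $w=c_i$. The parameters

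$$(\kappa,\delta)=(z+\lambda w,\ 0)\qquad\text{and}\qquad(\tilde\kappa,\tilde\delta)=\big(z,\ (\lambda c_i)_i\big)$$

give the same data. For large $\lambda$ the second solution is separated, and hence regular by Lemma 2. Perturb the first to a regular point. The second persists under this perturbation.

**Several biomarkers: reduction to $m=n+1$.** By (2), solutions for data $(Y_d)_d$ correspond to zeros in $E_0$ of

$$\mathcal E(\delta)=\big(\langle Y_d,z^r\rangle_{x+\delta}\big)_{d\le D,\ r<\ell}.$$

Differentiating the identity $\langle\kappa_d(t),z^r\rangle_t=0$ shows that the derivative of $\mathcal E$ at a zero is $c\mapsto(-\langle c,\kappa_d'z^r\rangle_t)_{d,r}$. So regular solutions are exactly the nondegenerate real zeros.

Give any one patient an extra visit at a large time $\xi$, with data zero, and raise $P$ by one. Then $\ell$ is unchanged. The new $\mathcal E$, multiplied by $-\xi$, converges locally in $C^1$ to the old one as $\xi\to\infty$. Two regular solutions therefore persist.

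We may thus assume $m=n+1=D\ell+2$ and $P=(D-1)\ell+1$, with patient 1 seen twice. By (2) and Lemma 2(b), a solution with distinct times is then regular whenever the sum $\sum_d\kappa_d'\Pi_\ell$ is direct.

**The case $\ell=1$.** Here $P=D$ and $m\geq4$. For $t_1<\dots<t_m$, the ratio $\omega_1/\omega_3$ runs from $+\infty$ to $0$ as $t_2$ runs from $t_1$ to $t_3$. Choose $t_2$ so that the ratio is one. Exchanging $t_1$ and $t_3$ gives $\tilde t$ with $\omega(\tilde t)=\omega(t)$, so $L_{\tilde t}=L_t$.

Assign visits 2 and 4 to patient 1, so that $\tilde t-t\in E_0$. Take data which, together with $\mathbf 1$, form a basis of $L_t$. Both solutions are regular.

**The case $\ell\ge2$.** Let $p_1$ be the Legendre polynomial of degree $(D-1)\ell$, so that $\int_{-1}^1p_1=0$. The derivative of this integral with respect to each root is nonzero, because Gauss quadrature weights are positive. Divide the roots into $D-1$ groups of size $\ell$.

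Obtain $p_{d+1}$ from $p_d$ by slightly moving every root in group $d$ while keeping the integral zero. The implicit function theorem allows this, since $\ell\ge2$. Suppose $\sum_dq_dp_d=0$ with $q_d\in\Pi_\ell$. Evaluating at the original roots of groups $D-1,\dots,1$, in that order, gives $q_D=\dots=q_2=0$. Then $q_1=0$ as well, so the sum is direct.

Take $\kappa_d'=p_d$. Then $\kappa_d(1)=\kappa_d(-1)$ for all $d$. Placing a single-visit patient at $1$ or at $-1$ gives two regular solutions.

**The excluded pair.** Let $(n,m)=(P+1,P+2)$ and $D>P\ge2$. The first $P$ biomarkers form a square case with $\ell=1$. On the open set just constructed, their data and $\mathbf 1$ span $L_t$, so $L_{\tilde t}=L_t$. The second alignment therefore fits all remaining biomarkers too. ∎

### A.4 Proof of Proposition 2

Use two measurements of biomarker 1 per patient, and center all trajectories. By Lemma 1, after excluding finitely many values of each $\delta_i$, no patient fits a true trajectory except with the true label and delay.

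Suppose a competitor omits $r\ge1$ of the true trajectories. It then has at most $r$ false ones. These must explain all patients of the omitted subtypes, of whom there are at least $r(P+1)$. Given the false trajectories, Lemma 1 leaves finitely many possibilities for each of these patients' true delays. Those delays thus lie in a semialgebraic set of dimension at most $rP<r(P+1)$, which is null. There are finitely many choices of omitted subtypes.

So the labels, delays and first trajectories are identified almost everywhere. The aligned times are almost everywhere distinct, and interpolation gives the last claim. ∎

## B Noisy Measurements

### B.1 Proof of Theorem 3

**Step 1: Removing the noise.** Take two models with the same law and condition on $X$. For each of the finitely many covariances $\Sigma$ occurring in either model, let $\mu_\Sigma$ be the difference between the two laws of $U$ restricted to the event $\Sigma_s(X)=\Sigma$. This signed measure has compact support.

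Choose a direction $v$ for which the numbers $v^\top\Sigma v$ are distinct. Such directions are dense. With $L_\Sigma(z)=\int e^{zv^\top u}\,d\mu_\Sigma(u)$, equality of moment generating functions gives

$$\sum_\Sigma e^{z^2v^\top\Sigma v/2}L_\Sigma(z)=0.$$

Suppose some $L_\Sigma$ is nonzero, and choose the one with the largest $v^\top\Sigma v$. Then $|L_\Sigma(z)|\le Ce^{-cz^2}$ for $z>0$, with $c>0$. For any $\lambda>0$, the function $e^{\lambda z}L_\Sigma(z)$ has exponential type. It is bounded on the positive real axis, and bounded by $\|\mu_\Sigma\|$ on the imaginary axis.

The Phragmén–Lindelöf principle, applied in the two quadrants and then in the right half-plane, bounds it by $\|\mu_\Sigma\|$ on that half-plane. Letting $\lambda\to\infty$ gives $L_\Sigma=0$, a contradiction. So every $\mu_\Sigma$ vanishes, and the two models give the same law to $(X,U,\Sigma_s(X))$.

**Step 2: Reading off the parameters.** Apply $f^{-1}$ to the first two noiseless values of biomarker 1, whose times differ by $h$. By Lemma 1 and the absence of atoms, this pair lies on $\gamma_{\kappa,h}(\mathbb R)$ with positive probability exactly when $\kappa\in\mathcal C$ is one of the $\kappa_{k,1}$. This determines $K$ and those trajectories.

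By Lemma 1 again, $(s,\delta)$ is almost surely the same function of $(X,U)$ in both models. This determines the law of $(s,\delta,X,U,\Sigma_s(X))$. Finally, the two candidates for $\kappa_{k,d}$ agree at an atomless random time, so they are equal. ∎

### B.2 Proof of Theorem 4(a)

**Step 1: Eliminating the delay.** For $\kappa\in\mathcal C$, let $g(t)=(f(\kappa(t)),f(\kappa(t+h)))$. We construct a polynomial $R_\kappa(y;h)$ in $y\in\mathbb R^2$, of bounded degree and smooth in $(\kappa,h)$, that vanishes at every $g(t)$. For $h>0$, each of the following will be nonzero at $g(t)$ for all but finitely many $t$:

- (R1) $R_{\tilde\kappa}$, for any given $\tilde\kappa\ne\kappa$ in $\mathcal C$;
- (R2) $\nabla_yR_\kappa$;
- (R3) the derivative $\partial_qR_\kappa$ with respect to $\kappa$, in any given direction $q\ne0$ tangent to $\mathcal C$.

For the identity link, take

$$R_\kappa(y;h)=\prod_{u:\ \kappa(u)=y_1}\big(y_2-\kappa(u+h)\big),$$

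with complex roots counted by multiplicity. This expression is symmetric in the roots. It is therefore a real polynomial in $y$, $h$, the coefficients of $\kappa$, and the reciprocal of the leading coefficient. Lemma 1 gives (R1). It also gives (R2), since only one factor vanishes at general $t$.

For (R3), differentiate $R_\kappa(g(t);h)=0$ in $t$ and in the direction $q$. Where $\partial_qR_\kappa=0$ and $\nabla_yR_\kappa\ne0$, we obtain

$$q(t)\kappa'(t+h)=q(t+h)\kappa'(t).$$

If this holds for infinitely many $t$, then $q/\kappa'$ is a periodic rational function, hence constant. The coefficient of degree $P-1$ vanishes in $q$ but not in $\kappa'$. So $q=0$.

If $f^{-1}$ is rational, substitute it into $R_\kappa$ and clear denominators. The three properties persist. For the sigmoid with $\kappa(t)=bt$, they follow directly for

$$R_\kappa(y;h)=y_2(1-y_1)-e^{bh}y_1(1-y_2).$$

**Step 2: The estimator.** Put $F_\theta=\prod_kR_{\kappa_{k,1}}$. Let the vector $\psi_\theta$ list $F_\theta$ first, then all its partial derivatives in $y$ up to its degree bound, then its first derivatives in $\theta$.

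The operator $H_\tau=\exp(\tau\Delta_y/2)$ acts on polynomials for every real $\tau$. For $\tau\ge0$ it satisfies $H_\tau Q(y)=\mathbb E\,Q(y+\sqrt\tau Z)$, with $Z$ standard normal. Let $\lambda^-(G)=\max(0,-\lambda_{\min}(G))$, and define

$$\hat G(\theta,v)=\frac1N\sum_{i=1}^NH_{-v}\big[\psi_\theta\psi_\theta^\top\big](Y_i;h_i),$$

$$\hat{\mathcal L}(\theta,v)=|\hat G(\theta,v)e_1|+\max_{\theta'\in\Theta}\lambda^-\big(\hat G(\theta',v)\big).$$

Let $(\hat\theta,\hat\sigma^2)$ be a measurable minimizer of $\hat{\mathcal L}$ over $\Theta\times[0,\bar v]$.

Let $G=\mathbb E\hat G$, and define $\mathcal L$ from $G$ in the same way. Write $\theta^*$ for the truth, $F_*=F_{\theta^*}$, $\tau=\sigma^2-v$, and $\Lambda_\tau(Q)=\mathbb E\,H_\tau Q(U;h)$. Then $G=\Lambda_\tau(\psi_\theta\psi_\theta^\top)$. Since $F_*(U;h)=0$, we have $\mathcal L(\theta^*,\sigma^2)=0$.

**Step 3: The truth is the only zero.** Put

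$$\alpha=\mathbb E|\nabla_yF_*(U;h)|^2,\qquad J=\mathbb E\big[\nabla_\theta F_*\nabla_\theta F_*^\top(U;h)\big].$$

By (R1)–(R3), the same integrals under $\nu_0$ are positive and positive definite. They are continuous in $\theta^*\in\Theta$. So $\alpha$ and $\lambda_{\min}(J)$ are bounded away from zero on $\mathcal M$. Moreover,

$$\Lambda_\tau(F_*^2)=\alpha\tau+O(\tau^2).\tag{7}$$

Suppose $\mathcal L(\theta,v)=0$. If $\tau>0$, then $G_{11}=\mathbb E\,F_\theta(U+\sqrt\tau Z;h)^2>0$, a contradiction.

If $\tau<0$, we use that $G(\theta^*,v)$ is positive semidefinite. By Taylor's formula, $\Lambda_\tau(F_*(\cdot+u)^2)\ge0$ for every $u\in\mathbb R^2$. Averaging over Gaussian $u$ gives $\Lambda_{\tau'}(F_*^2)\ge0$ for all $\tau'>\tau$. This contradicts (7) for small negative $\tau'$.

So $\tau=0$ and $F_\theta(U;h)=0$ almost surely. By (R1), $\theta$ is a relabeling of $\theta^*$.

**Step 4: Linear growth.** All constants below are uniform on $\mathcal M$. Near the truth, $\mathcal L\ge\alpha|\tau|/2$. For $\tau\le0$ this follows from (7) and the eigenvalue term. For $\tau\ge0$ it follows from $G_{11}=\Lambda_\tau(F_\theta^2)$, which is nonnegative at $\tau=0$ and has derivative in $\tau$ at least $\alpha/2$ nearby.

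The vector $Ge_1$ also contains

$$\Lambda_\tau(F_\theta\nabla_\theta F_\theta)=J(\theta-\theta^*)+O\big(|\tau|+|\theta-\theta^*|^2\big).$$

Hence, within a fixed distance of the truth or any relabeling of it,

$$\mathcal L(\theta,v)\ge c\big(\operatorname{dist}(\theta,\theta^*)+|v-\sigma^2|\big).\tag{8}$$

The class $\mathcal M$ is compact when $\nu$ carries the weak topology, and $\mathcal L$ is jointly continuous in the model and in $(\theta,v)$. By Step 3, (8) extends to all $(\theta,v)$ with a smaller $c>0$.

**Step 5: Sampling error.** Let $\eta=\sup_{\theta,v}\|\hat G-G\|$. Every derivative of $\hat G-G$ in $(\theta,v)$ is a centered average with variance $O(1/N)$, uniformly on a compact neighborhood of $\Theta\times[0,\bar v]$. The Sobolev inequality on finitely many balls gives $\mathbb E\eta^2\le C/N$.

Since $|\hat{\mathcal L}-\mathcal L|\le2\eta$, the minimizer satisfies $\mathcal L(\hat\theta,\hat\sigma^2)\le4\eta$. Inequality (8) completes the proof. ∎

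### B.3 Proof of Theorem 4(b)

We use a zero-information argument of the kind in Chamberlain (1986). Fix $\kappa$ in the interior of $\Theta$, and let $g=g_\kappa$ be as above.

**Step 1: An entire function $\Psi$ on $\mathbb C^2$ that vanishes on $g([0,1])$ is zero.** The sigmoid is meromorphic and $2\pi i$-periodic. By analytic continuation, $\Psi(g(t))=0$ wherever $g(t)$ is finite.

Fix $c\in\mathbb R$ and choose $t_r$ with $\kappa(t_r)=c+2\pi ir$ for $r\in\mathbb N$. Then $|t_r|\asymp r^{1/P}$. Along a subsequence, $t_r/|t_r|\to\zeta$ with $\zeta^P=\pm i$, so $\zeta$ is not real. Also,

$$\kappa(t_r+h)-\kappa(t_r)=\frac{2\pi irPh}{t_r}\,(1+o(1)).$$

Since $P\ge2$, the real part of $\kappa(t_r+h)$ tends to $+\infty$ or $-\infty$ along the subsequence. So $f(\kappa(t_r+h))$ converges to $1$ or $0$, two values that the sigmoid never takes. Meanwhile $f(\kappa(t_r))=f(c)$. The zeros of $\Psi(f(c),\cdot)$ thus have an accumulation point, and this function vanishes. As $c$ was arbitrary, $\Psi=0$.

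**Step 2: Changes of the delay law are dense.** Let $\varphi$ be the noise density, and put

$$p_{\kappa,w}(y)=\int_0^1\varphi(y-g_\kappa(t))\,w(t)\,dt,\qquad p_0=p_{\kappa,1},\qquad\mathcal H=L^2(dy/p_0).$$

We have $p_0(y)\ge c\,\varphi(y)e^{-C|y|}$. So $u\mapsto\varphi(\cdot-u)$ extends to an entire map from $\mathbb C^2$ into the complexification of $\mathcal H$.

Suppose $\psi p_0\in\mathcal H$ is orthogonal to $p_{\kappa,w}$ for every continuous $w$. Then the entire function $\Psi(u)=\int\psi(y)\varphi(y-u)\,dy$ vanishes on $g([0,1])$, hence everywhere. Imaginary $u$ shows that the Fourier transform of $\psi\varphi$ vanishes, so $\psi=0$. The functions $p_{\kappa,w}$ are therefore dense in $\mathcal H$.

**Step 3: Two close models.** Fix a unit direction $q$ tangent to $\mathcal C$, and let $\dot p=\partial_qp_{\kappa,1}\in\mathcal H$. Given $\eta>0$, choose a continuous $w$ with $\|\dot p-p_{\kappa,w}\|_{\mathcal H}\le\eta$. Since $\dot p\perp p_0$, we may subtract the mean of $w$ and assume $\int_0^1w=0$.

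For small $\epsilon$, the trajectory $\kappa+\epsilon q$ with delay density $1-\epsilon w$ belongs to $\mathcal M$. Its data density $p_\epsilon$ satisfies

$$\chi^2(p_\epsilon,p_0)^{1/2}=\|p_\epsilon-p_0\|_{\mathcal H}\le\epsilon\eta+O(\epsilon^2).$$

Take $\epsilon=1/(2\eta\sqrt N)$. For large $N$, the $N$-fold products have $\chi^2$-divergence at most $(1+1/N)^N-1<2$. Two models at distance $\epsilon$ with this divergence force minimax squared error at least $c_0\epsilon^2$, for an absolute constant $c_0>0$ (Tsybakov, 2009, Theorem 2.2). Thus

$$\liminf_{N\to\infty}\ N\inf_{\hat\theta}\sup_{\mathcal M}\mathbb E\operatorname{dist}(\hat\theta,\theta)^2\ge\frac{c_0}{4\eta^2}.$$

Letting $\eta\to0$ proves the claim. ∎
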